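\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\Sa}{\mathcal S^\alpha}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{An exact test for mass localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\tau_n^\alpha$ be the least size of a set, taken from a stable class of closed subsets of a Polish space, that contains a proportion $1-\alpha$ of an i.i.d.\ sample. Le Gouic proved that the limit points of $\tau_n^\alpha$ lie between the population value $\tau^\alpha$ and its left limit in $\alpha$. We replace these bounds by an exact test. For every nonincreasing sequence $(t_n)$, the event $\tau_n^\alpha>t_n$ occurs infinitely often with probability $0$ or $1$ according as $\sum_n n^{-1}q_n\log(e/q_n)$ converges or diverges, where $q_n=\PP(\tau_n^\alpha>t_n)$. No regularity of the measure and no bound on the complexity of the class are needed. We deduce the lower and upper limits of $\tau_n^\alpha$, and necessary and sufficient conditions for weak and for strong consistency.
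\end{abstract}

\tableofcontents

\section{Introduction}

Let $\mu$ be a probability measure on a Polish space $(E,d)$, and let $\F$ be a class of closed sets, each of which has a size $\tau(B)$. To localize the mass of $\mu$ at level $\alpha$ is to find a member of $\F$ of mass at least $1-\alpha$ and of least size. Call this size $\tau^\alpha$, and call $\tau_n^\alpha$ its analogue for the empirical measure of a sample. We ask exactly when $\tau_n^\alpha$ converges to $\tau^\alpha$, and by how much it can exceed it.

A first line of work relies on empirical process theory. Einmahl and Mason \cite{EM} view $\tau^\alpha$ as a generalized quantile and prove functional central limit theorems for it. Polonik \cite{Pol} obtains consistency and rates for minimum volume sets. Scott and Nowak \cite{SN} give finite sample bounds with a relaxed mass constraint. These results control the empirical measure uniformly over the class, and the limit theorems also need regularity of $\alpha\mapsto\tau^\alpha$. In chance constrained programming, the consistency theorem of \cite{PAS} assumes that some minimizer is a limit of strictly feasible points, which excludes a jump of the optimal value.

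A second approach, due to Le Gouic \cite{LG}, uses compactness of the class. Its main result \cite[Theorem 21]{LG} states that, for a stable class and under three hypotheses on $\tau$, almost surely
\begin{equation}\label{eq:LG}
\tau^\alpha\le\liminf_n\tau_n^\alpha\le\limsup_n\tau_n^\alpha\le\tau^{\alpha-}:=\lim_{\eps\downarrow0}\tau^{\alpha-\eps}.
\end{equation}
Consistency follows when $\tau^\alpha=\tau^{\alpha-}$. The theorem does not decide what happens at a jump, and it gives no rate.

Exact results are known in dimension one. An ordinary sample quantile is consistent if and only if the quantile function has no jump at the given level; otherwise it oscillates between the two ends of the jump \cite{FT,Hos}. The upper functions of a random walk with bounded steps are given by the Kolmogorov--Erd\H os--Feller test \cite{Erd,Fel}. By Spitzer's test \cite{Spi}, a real random walk $S_n$ is negative infinitely often if and only if $\sum_n\PP(S_n<0)/n=\infty$.

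The goal of this article is an exact result for every stable class and every measure. The one-dimensional picture does not carry over. Consistency can hold at a jump, the upper limit can lie strictly inside the interval in \eqref{eq:LG}, and weak consistency can hold without strong consistency.

\subsection{Definitions}

Throughout, $(X_i)_{i\ge1}$ are i.i.d.\ with law $\mu$, $\mu_n=\frac1n\sum_{i\le n}\delta_{X_i}$, and $p=1-\alpha\in(0,1)$. We write $\log_2=\log\log$ and $\log_3=\log\log\log$.

\subsubsection{Stable class and size function}

For closed sets $B_n$, put $\Li_nB_n=\{x: d(x,B_n)\to0\}$. The next definition is taken from \cite{LG}.

\begin{defn}[Stable class, semicontinuous size]
A class $\F$ of closed sets is \textbf{stable} if $E\in\F$ and each sequence in $\F$ has a subsequence with $\Li_kB_{n_k}\in\F$. A function $\tau:\F\to[0,\infty]$ is \textbf{lower semicontinuous} if $\tau(\Li_nB_n)\le\liminf_n\tau(B_n)$ whenever the sets $B_n$ and $\Li_nB_n$ belong to $\F$.
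\end{defn}

Set
\[
\tau^\alpha=\inf\{\tau(B):B\in\F,\ \mu(B)\ge p\},\qquad
\tau_n^\alpha=\inf\{\tau(B):B\in\F,\ \mu_n(B)\ge p\},
\]
and let $\Sa$ and $\Sa_n$ be the corresponding sets of minimizers.

\medskip\noindent\textbf{Standing assumptions.} $\F$ is stable, $\tau$ is lower semicontinuous, and $\tau^\alpha<\infty$.

\medskip
Lower semicontinuity is hypothesis (H3) of \cite{LG}. We do not assume its hypotheses (H1), monotonicity, and (H2), continuity along decreasing sequences of finite size that converge in Hausdorff distance.

\subsubsection{Balance and excess}

For $t\ge0$ and a probability measure $\nu$, put
\[
\F_t=\{B\in\F:\tau(B)\le t\},\qquad
F_\nu(t)=\sup_{B\in\F_t}\nu(B),\qquad
\A_t=\{B\in\F_t:\mu(B)\ge p\},
\]
with $\sup\emptyset=0$. Write $F=F_\mu$ and $F_n=F_{\mu_n}$. Note that $\A_{\tau^\alpha}=\Sa$.

\begin{defn}[Balanced family]
A family $\A$ of Borel sets is \textbf{balanced} if the constant function $p$ belongs to the closed convex hull of $\{1_B:B\in\A\}$ in $L^1(\mu)$.
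\end{defn}

This adapts the balanced collections of Bondareva and Shapley from cooperative game theory; see \cite{Sha}. It says that mixtures of members of $\A$ can cover the space evenly.

\begin{defn}[Excess]
For $t\ge\tau^\alpha$, the \textbf{excess} is $\beta_n(t)=\sqrt n\,(\EE F_n(t)-p)$.
\end{defn}

\subsection{Overview of the main result}

Let $\varphi(q)=q\log(e/q)$, with $\varphi(0)=0$. This function is increasing on $[0,1]$. The main result, Theorem \ref{thm:test}, is that for every nonincreasing sequence $(t_n)$,
\[
\tau_n^\alpha\le t_n\ \text{ for all large $n$, almost surely}
\iff
\sum_n\frac{\varphi\big(\PP(\tau_n^\alpha>t_n)\big)}{n}<\infty .
\]
It leads to exact values for both limits in \eqref{eq:LG}. We also show that $\tau_n^\alpha\to\tau^\alpha$ in probability if and only if $\Sa$ is balanced or $\beta_n(t)\to\infty$ for all $t>\tau^\alpha$. For the usual parametric classes, and for the packing size on all closed subsets of a cube, weak and strong consistency are both equivalent to a geometric condition: there is no jump, or $\Sa$ is balanced.

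No Gaussian approximation is available in this generality. The proof replaces it by a comparison between different sample sizes (Lemma \ref{lem:shift}) and a Borel--Cantelli lemma for symmetric statistics (Lemma \ref{lem:BC}).

\section{First properties}

\subsection{Compactness}

We write $B_k\to B$ for Kuratowski convergence, that is, $\Li_kB_k=B=\bigcap_j\overline{\bigcup_{k\ge j}B_k}$. The next proposition puts the compactness argument of \cite{LG} in the form that we need.

\begin{prop}[Compactness]\label{prop:compact}
\leavevmode
\begin{enumerate}
\item[(a)] If $B_k\in\F_{s_k}$ and $s_k\to s<\infty$, a subsequence converges to some $B\in\F_s$. Along it, $\nu(B_k\setminus B)\to0$ for every probability measure $\nu$, and $\limsup_k\nu_k(B_k)\le\nu(B)$ whenever $\nu_k\to\nu$ weakly.
\item[(b)] The map $(\nu,s)\mapsto F_\nu(s)$ is upper semicontinuous, and the supremum is attained if $\F_s\neq\emptyset$. Moreover $\tau^\alpha\le s\iff F(s)\ge p$, and $\tau^\alpha_n\le s\iff F_n(s)\ge p$.
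\end{enumerate}
\end{prop}

In particular, minimizers exist and $F_n(s)$ and $\tau_n^\alpha$ are measurable. The excess is nondecreasing in $t$ and lies in $[0,\sqrt n]$. We have $F<p$ on $[0,\tau^\alpha)$, $F=p$ on $[\tau^\alpha,\tau^{\alpha-})$, and $F>p$ on $(\tau^{\alpha-},\infty)$.

\subsection{The role of balance}

\begin{prop}[Alternative]\label{prop:alt}
\leavevmode
\begin{enumerate}
\item[(a)] If $\A_t$ is balanced, then almost surely $\tau_n^\alpha\le t$ for all $n\ge1$.
\item[(b)] Suppose that $F(t)=p$ and that $\A_t$ is not balanced. Then there are $\theta>t$, $\kappa\in(0,1)$ and a Borel function $h$, with $|h|\le1$ and $\int h\,d\mu=0$, such that $\nu=(1+h)\mu$ satisfies $F_\nu(\theta)\le p-2\kappa$. Moreover $\A_\theta$ is not balanced.
\end{enumerate}
\end{prop}

\section{Consistency}

\subsection{Upper functions}

\begin{thm}[Exact test]\label{thm:test}
Let $(t_n)$ be a nonincreasing sequence in $[0,\infty)$, and let $q_n=\PP(\tau_n^\alpha>t_n)$. Then
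\[
\PP(\tau_n^\alpha>t_n\text{ infinitely often})=
\begin{cases}
0&\text{if }\sum_n\varphi(q_n)/n<\infty,\\
1&\text{if }\sum_n\varphi(q_n)/n=\infty.
\end{cases}
\]
\end{thm}

Like Spitzer's test, this involves only the laws at fixed times. The next theorem gives criteria that involve only the excess.

\begin{thm}[Criteria through the excess]\label{thm:excess}
Let $(t_n)$ be nonincreasing with limit $t\ge\tau^\alpha$, and put $\beta_n=\beta_n(t_n)$.
\begin{enumerate}
\item[(a)] $\PP(\tau_n^\alpha>t_n)\to0$ if and only if $\A_t$ is balanced or $\beta_n\to\infty$.
\item[(b)] If $\sum_nn^{-1}(1+\beta_n^2)e^{-2\beta_n^2}<\infty$, then almost surely $\tau_n^\alpha\le t_n$ for all large $n$.
\item[(c)] Suppose that $\A_t$ is not balanced. There is $C<\infty$, depending only on $(\mu,\F,\tau,\alpha,t)$, such that if $\sum_nn^{-1}e^{-C\beta_n^2}=\infty$, then almost surely $\tau_n^\alpha>t_n$ infinitely often.
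\end{enumerate}
\end{thm}

The test also gives a rate in the last inequality of \eqref{eq:LG}: the classical rate for sample quantiles is valid for all classes and all measures.

\begin{cor}[Universal rate]\label{cor:rate}
For large $n$, let $\eps_n=\sqrt{\alpha(1-\alpha)(2\log_2n+c\log_3n)/n}$. If $c>3$, then almost surely $\tau_n^\alpha\le\tau^{\alpha-\eps_n}$ for all large $n$. This can fail for $c=3$.
\end{cor}

\subsection{\texorpdfstring{$\tau$-consistency}{tau-consistency}}

Put $\Sigma(t)=\sum_nn^{-1}\varphi\big(\PP(\tau_n^\alpha>t)\big)$, and let $\inf\emptyset=\infty$.

\begin{thm}[Consistency]\label{thm:cons}
Almost surely,
\[
\liminf_n\tau_n^\alpha=\tau^\alpha,\qquad
\limsup_n\tau_n^\alpha=\inf\{t\ge0:\Sigma(t)<\infty\}\le\tau^{\alpha-}.
\]
Moreover:
\begin{enumerate}
\item[(a)] $\tau_n^\alpha\to\tau^\alpha$ almost surely if and only if $\Sigma(t)<\infty$ for all $t>\tau^\alpha$. This holds whenever $\Sa$ is balanced.
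\item[(b)] $\tau_n^\alpha\to\tau^\alpha$ in probability if and only if $\Sa$ is balanced or $\beta_n(t)\to\infty$ for all $t>\tau^\alpha$.
\item[(c)] Suppose that $\Sa$ is not balanced. Almost sure convergence holds if $\liminf_n\beta_n(t)^2/\log_2n>1/2$ for all $t>\tau^\alpha$. It fails if $\beta_n(t)^2=o(\log_2n)$ for some $t>\tau^\alpha$.
\end{enumerate}
\end{thm}

The constant $1/2$ cannot be lowered (Section \ref{sec:border}). For many classes the excess stays bounded inside a jump, and then only balance matters. Write $B^{[\delta]}=\{x:d(x,B)\le\delta\}$.

\begin{cor}[Geometric criterion]\label{cor:geom}
Suppose that one of the following conditions holds.
\begin{enumerate}
\item[(i)] Each $\F_t$ is a $\mu$-Donsker class.
\item[(ii)] The support of $\mu$ is compact, and every $B\in\F$ of finite size satisfies $B^{[\delta]}\in\F$ for $\delta>0$ and $\tau(B^{[\delta]})\to\tau(B)$ as $\delta\downarrow0$.
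\end{enumerate}
Then, almost surely,
\[
\limsup_n\tau_n^\alpha=\min\big(\tau^{\alpha-},\ \inf\{t:\A_t\text{ is balanced}\}\big).
\]
Convergence of $\tau_n^\alpha$ to $\tau^\alpha$ in probability is then equivalent to almost sure convergence. Both hold if and only if $\tau^\alpha=\tau^{\alpha-}$ or $\Sa$ is balanced.
\end{cor}

\subsection{Minimizer consistency}

Theorem 22 of \cite{LG} gives convergence of the minimizers when there is no jump. The hypothesis on the metric in the next statement follows from hypothesis (H5) of that theorem.

\begin{cor}[Consistency of the minimizers]\label{cor:min}
Let $d_\F$ be a metric on $\F$ such that $B_k\to B$ and $\tau(B_k)\to\tau(B)<\infty$ imply $d_\F(B_k,B)\to0$. If $\Sigma(t)<\infty$ for all $t>\tau^\alpha$, then
\[
\sup_{B\in\Sa_n}\ \inf_{A\in\Sa}d_\F(B,A)\longrightarrow0\quad\text{almost surely.}
\]
If $\tau$ is upper semicontinuous for $d_\F$, the converse also holds.
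\end{cor}

\section{Examples}

\subsection{Parametric classes and packing}

Balls, ellipsoids and rectangles in $\mathbb R^D$ form Donsker classes for every $\mu$, so condition (i) of Corollary \ref{cor:geom} applies to them.

For condition (ii), let $\F$ consist of all closed subsets of $E=[0,1]^D$. Take the packing size $\tau(B)=\int_0^1\mathcal M(B,r)r^D\,dr$, of the type considered in \cite{LG}. Here $\mathcal M(B,r)$ is the largest number of points of $B$ with mutual distances greater than $r$. Lower semicontinuity follows from $\mathcal M(\Li_nB_n,r)\le\liminf_n\mathcal M(B_n,r)$ and Fatou's lemma. Condition (ii) follows by dominated convergence, since $\mathcal M(B,r)\le\mathcal M(B^{[\delta]},r)\le\mathcal M(B,r-2\delta)$ for $r>2\delta$. The geometric criterion thus holds for every measure on the cube.

\subsection{Shortest intervals}

Let $\F$ be the compact subintervals of $E=[0,6]$, let $\tau$ be the length, and let $\alpha=1/2$. If $\mu$ is uniform on $\{0,1,4,6\}$, then $\tau^\alpha=1$ and $\tau^{\alpha-}=4$. For $1\le t<2$, every member of $\A_t$ agrees $\mu$-a.e.\ with $[0,1]$. The family $\A_2$ contains $[0,1]$ and $[4,6]$, so it is balanced. Hence
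\[
\liminf_n\tau_n^\alpha=1,\qquad\limsup_n\tau_n^\alpha=2,\qquad\tau^{\alpha-}=4 .
\]
If the atom at $6$ is moved to $5$, the bounds in \eqref{eq:LG} do not change. But $\Sa$ becomes balanced, and $\tau_n^\alpha\to1$ almost surely.

\subsection{Invariant problems}

Suppose that a group of homeomorphisms of $E$ preserves $\mu$, $\F$ and $\tau$, and that the only invariant elements of $L^2(\mu)$ are the constants. Then strong consistency holds at every level with $\tau^\alpha<\infty$. Indeed, at a jump all minimizers have mass $p$. The closed convex hull of their indicators in $L^2(\mu)$ has a unique element of least norm. This element is invariant, so it equals $p$, and $\Sa$ is balanced. This applies to translation invariant problems for the Haar measure of a compact metrizable group, even a totally disconnected one.

\subsection{The borderline}\label{sec:border}

Let $\mu$ be Lebesgue measure on $E=[0,1]$. Fix $a>0$ and $c\ge0$, and put
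\[
b(x)=\sqrt{a\log_2x+c\log_3x},\qquad\psi(x)=\sqrt{\alpha(1-\alpha)x}\;b(x).
\]
For large $x$, $\psi$ increases to infinity and $\psi(x)/x$ decreases to $0$. Choose $j_0$ so large that $\delta_j=j/\psi^{-1}(j)$ is decreasing and less than $\alpha$ for $j\ge j_0$. Put $\delta_j=\delta_{j_0}$ for $0\le j<j_0$.

Let $\F$ consist of $E$, with size $1$, and of the following sets, with size $0$:
\[
[0,p]\cup D,\qquad D\subset(p,p+\delta_j],\quad\#D\le j,\quad j\ge0 .
\]
A sequence of sets of size $0$ has a subsequence along which $j$ is constant or tends to infinity. In both cases a further subsequence converges to a set of size $0$. So the standing assumptions hold. We have $\tau^\alpha=0$ and $\tau^{\alpha-}=1$. All minimizers agree a.e.\ with $[0,p]$, so $\Sa$ is not balanced.

Here $nF_n(0)=n\mu_n([0,p])+R_n$, where $R_n=\max_j\min\{j,\,n\mu_n((p,p+\delta_j])\}$. For large $n$, let $V_n=n\mu_n((p,p+\psi(n)/n])$, a binomial variable with mean $\psi(n)$. Since $\delta_j\ge\psi(n)/n$ for $j\le\psi(n)$ and $\delta_j\le\psi(n)/n$ for $j\ge\psi(n)$,
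\[
|R_n-\psi(n)|\le1+|V_n-\psi(n)|.
\]
Thus $\beta_n(0)=\sqrt{\alpha(1-\alpha)}\,b(n)+o(1)$. Chebyshev's inequality gives $\PP(|V_n-\psi(n)|>n^{1/3})=O(n^{-1/7})$. With $\Phi$ the standard normal distribution function, the Berry--Esseen theorem then gives
\begin{equation}\label{eq:tail}
\PP(\tau_n^\alpha>0)=\Phi(-b(n))+O(n^{-1/7})\asymp(\log n)^{-a/2}(\log_2n)^{-(c+1)/2}.
\end{equation}

Weak consistency therefore always holds. By Theorem \ref{thm:test}, strong consistency holds if and only if $a>2$, or $a=2$ and $c>3$. For $a=c=2$ it fails although $\sum_n\PP(\tau^\alpha_n>0)/n<\infty$, so the logarithm in $\varphi$ is needed. If also $\alpha=1/2$, then $\beta_n(t)^2\sim\frac12\log_2n$ for $0\le t<1$. So the constant in Theorem \ref{thm:cons}(c) is sharp.

\section{Proofs}

We use the following standard results.
\begin{itemize}
\item In a separable metric space, every sequence of closed sets has a Kuratowski convergent subsequence, whose limit may be empty \cite[Section 5.2]{Beer}.
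\item Empirical measures of an i.i.d.\ sample in a Polish space converge weakly to the common law, almost surely (Varadarajan).
\item If $Z$ is a function of $n$ independent variables that changes by at most $1$ when one variable changes, then $\PP(\pm(Z-\EE Z)\ge x)\le e^{-2x^2/n}$ for $x\ge0$ (McDiarmid; see \cite{McD}).
\item If a martingale has increments bounded by $c$, then $\PP(\min_{j\le\ell}M_j\le M_0-x)\le e^{-x^2/(2\ell c^2)}$ for $x\ge0$ (Azuma--Hoeffding; see \cite{McD}).
\end{itemize}
The letter $C$ denotes finite constants that do not depend on the running indices.

\subsection{First properties}

\begin{proof}[Proof of Proposition \ref{prop:compact}]
Extract a subsequence with $B_k\to B$. All its subsequences have the same limit, so $B\in\F$ by stability, and $\tau(B)\le s$ by lower semicontinuity. The closed sets $D_j=\overline{\bigcup_{k\ge j}B_k}$ decrease to $B$. Hence $\nu(B_k\setminus B)\le\nu(D_k\setminus B)\to0$. The portmanteau theorem gives $\limsup_k\nu_k(B_k)\le\nu(D_j)$ for every $j$, which proves (a).

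Applying (a) to almost maximizing sets gives upper semicontinuity and attainment. If $F(s)\ge p$, then $\tau^\alpha\le s$ by attainment. If $\tau^\alpha\le s$, then $F(s+1/k)\ge p$ for all $k$, so $F(s)\ge p$. The same argument applies to $\mu_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alt}]
(a) There are convex combinations $g_k$ of indicators of members of $\A_t$ with $g_k\to p$ $\mu$-a.e. Almost surely this convergence holds at every $X_i$. Then $F_n(t)\ge\lim_k\int g_k\,d\mu_n=p$ for all $n$.

(b) The Hahn--Banach theorem gives a bounded Borel function $g$ and $c>0$ such that $\int g(1_B-p)\,d\mu\le-2c$ for all $B\in\A_t$. These sets have mass exactly $p$, so we may subtract a constant from $g$. After rescaling $g$ and $c$, we have $\int g\,d\mu=0$, $|g|\le1$ and $\int_Bg\,d\mu\le-2c$ on $\A_t$.

Suppose that $B_k\in\F_t$ and $\mu(B_k)\to p$. Along a subsequence, $\mu(B_k\setminus B)\to0$ for some $B\in\F_t$. Since $\mu(B)\le p$, this forces $B\in\A_t$ and $\mu(B_k\triangle B)\to0$. Consequently there is $\eta\in(0,1)$ such that $\int_Bg\,d\mu\le-c$ for all $B\in\F_t$ with $\mu(B)>p-\eta$.

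Take $h=\eta g/2$. Those sets satisfy $\nu(B)\le p-\eta c/2$, and the other members of $\F_t$ satisfy $\nu(B)\le p-\eta/2$. So $F_\nu(t)<p$, and upper semicontinuity provides $\theta$ and $\kappa$. Finally, the functional $f\mapsto\int f\,d\nu$ is continuous on $L^1(\mu)$ and strictly separates the constant $p$ from the indicators of $\A_\theta$.
\end{proof}

\subsection{Reduction, and comparison of sample sizes}\label{sec:red}

Let $(t_n)$ be nonincreasing with limit $t$. Theorem \ref{thm:test} is immediate in three cases.
\begin{itemize}
\item If $F(t)<p$, then $\limsup_nF_n(t_n)<p$ almost surely, by upper semicontinuity. So $\tau_n^\alpha>t_n$ for all large $n$, and $q_n\to1$.
\item If $F(t)>p$, then $q_n$ decays exponentially, by Hoeffding's inequality for one set of $\F_t$ of mass greater than $p$. The series converges and the Borel--Cantelli lemma applies.
\item If $\A_t$ is balanced, then $q_n=0$ for all $n$.
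\end{itemize}

Until the end of Section \ref{sec:div} we consider the remaining \emph{critical case}: $F(t)=p$ and $\A_t$ is not balanced. Fix $\theta,\kappa,h,\nu$ as in Proposition \ref{prop:alt}(b). Replacing $t_n$ by $\min(t_n,\theta)$ changes finitely many terms, so we assume $t_n\le\theta$. Define
\[
z_n(x_1,\dots,x_n)=\max_{B\in\F_{t_n}}\sum_{i\le n}\big(1_B(x_i)-p\big),\qquad Z_n=z_n(X_1,\dots,X_n).
\]
Then $\{\tau_n^\alpha>t_n\}=\{Z_n<0\}$. The function $z_n$ is Borel and symmetric, $|z_n|\le n$, and $z_n$ changes by at most $1$ when one coordinate changes.

\begin{lem}\label{lem:shift}
There is $k_0\ge1$ such that, for all $n\ge1$, $k\ge k_0$, $u\in\mathbb R$ and $\lambda>0$,
\[
\PP(Z_{n+k}<u)\le e^{-\lambda}\quad\Longrightarrow\quad
\PP(Z_n<u+\kappa k)\le2\exp\big(-\lambda+k\sqrt{2\lambda/n}\big).
\]
\end{lem}

\begin{proof}
Let $(Y_i)$ be i.i.d.\ with law $\nu$ and independent of $(X_i)$, with empirical measures $\nu_k$. Almost surely $\limsup_kF_{\nu_k}(\theta)\le p-2\kappa$. Choose $k_0$ such that $\PP(F_{\nu_k}(\theta)\le p-\kappa)\ge1/2$ for $k\ge k_0$.

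Put $N=n+k$ and $A=\{z_N<u\}\subset E^N$. Since $\F_{t_N}\subset\F_{t_n}\subset\F_\theta$,
\[
z_N(X_1,\dots,X_n,Y_1,\dots,Y_k)\le Z_n+k\big(F_{\nu_k}(\theta)-p\big).
\]
By independence, and then by the symmetry of $A$,
\[
\tfrac12\PP(Z_n<u+\kappa k)\le(\mu^{\otimes n}\otimes\nu^{\otimes k})(A)=\int_AH\,d\mu^{\otimes N},
\qquad
H(x)=\binom Nk^{-1}\sum_{\#S=k}\ \prod_{i\in S}(1+h(x_i)),
\]
where $S$ runs over subsets of $\{1,\dots,N\}$.

Let $\bar h=N^{-1}\sum_ih(x_i)$. Maclaurin's inequality gives $H\le(1+\bar h)^k\le e^{k\bar h}$. As $\int e^{sh}d\mu\le e^{s^2/2}$ for all $s$, we get $\|H\|_r\le e^{rk^2/(2n)}$. For $r>1$, H\"older's inequality gives
\[
\int_AH\,d\mu^{\otimes N}\le\exp\Big(-\lambda+\frac\lambda r+\frac{rk^2}{2n}\Big).
\]
Take $r=\sqrt{2\lambda n}/k$ if this exceeds $1$. Otherwise $k\sqrt{2\lambda/n}\ge2\lambda$, and the conclusion is trivial.
\end{proof}

\subsection{The convergent case}

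The sequence $(q_n)$ need not be monotone or vary slowly. We therefore cover the integers by blocks whose lengths adapt to it.

Let $K=2+3/\kappa$. Fix an integer $\lambda_0\ge6$ such that $e^\lambda/\lambda\ge k_0^2$ for $\lambda\ge\lambda_0$. For integers $n\ge1$ and $\lambda\ge\lambda_0$, put $L=\sqrt{n/\lambda}$. Call the pair $(n,\lambda)$ \emph{good} if
\begin{equation}\label{eq:good}
\lambda\le\log n\qquad\text{and}\qquad\PP(Z_n<jL)\le e^{-\lambda+Kj}\ \text{ for all integers }j\ge1,
\end{equation}
and \emph{bad} otherwise. Note that $\lambda\le\log n$ implies $L\ge k_0$.

\begin{lem}\label{lem:max}
If $(n,\lambda)$ is good, then $\PP\big(Z_m<0\text{ for some }m\in[ne^{-3/\lambda},n]\big)\le Ce^{-\lambda}$.
\end{lem}

\begin{proof}
The integers $m$ in question satisfy $n-m\le\ell$, where $\ell=\lfloor3L^2\rfloor\le n/2$. Fix $x\in E^n$ with $z=z_n(x)\ge0$, and a set $B\in\F_{t_n}$ attaining this maximum. For a uniform random permutation $\pi$ of $\{1,\dots,n\}$, put
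\[
M_j=\frac1{n-j}\sum_{i\le n-j}\big(1_B(x_{\pi(i)})-p\big),\qquad0\le j\le\ell .
\]
This is the usual martingale of sampling without replacement \cite{Ser}, for the filtration that reveals $\pi(n),\pi(n-1),\dots$ in turn. It starts at $z/n$, and its increments are bounded by $1/(n-\ell)\le2/n$.

For $m\le n$ we have $B\in\F_{t_m}$, so $z_m(x_{\pi(1)},\dots,x_{\pi(m)})<0$ implies $M_{n-m}<0$. By the Azuma--Hoeffding inequality, this occurs for some $m\in[n-\ell,n]$ with probability at most $e^{-z^2/(8\ell)}\le e^{-z^2/(24L^2)}$.

Now integrate over $x$, using the bound $1$ when $z_n(x)<0$. By exchangeability, the probability in the statement is at most
\[
\EE\, e^{-(Z_n^+)^2/(24L^2)}\le\sum_{j\ge1}e^{-(j-1)^2/24}\,\PP(Z_n<jL)\le e^{-\lambda}\sum_{j\ge1}e^{Kj-(j-1)^2/24}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:bad}
If $\sum_n\varphi(q_n)/n<\infty$, then $\sum_{(n,\lambda)\text{ bad}}\lambda e^{-\lambda}/n<\infty$.
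\end{lem}

\begin{proof}
We use the elementary bound
\begin{equation}\label{eq:elem}
\sum_{l\ge1:\ e^{-l}<q}le^{-l}\le C\varphi(q),\qquad0\le q\le1 .
\end{equation}
It shows that the pairs with $\lambda>\log n$ contribute at most $C\sum_n\varphi(1/n)/n<\infty$.

For any other bad pair, some $j$ violates \eqref{eq:good}, and necessarily $1\le j<\lambda$. Put $k=\lceil jL/\kappa\rceil$ and $N=n+k$, so that $k_0\le k\le2jL/\kappa$. If $q_N\le e^{-(\lambda-j)}$, Lemma \ref{lem:shift} with $u=0$ would give
\[
\PP(Z_n<jL)\le2\exp\big(-\lambda+j+2\sqrt2\,j/\kappa\big)\le e^{-\lambda+Kj}.
\]
Hence $q_N>e^{-(\lambda-j)}$.

We have $N\le Cn$, because $jL\le\sqrt{n\lambda}\le n$. For fixed $(\lambda,j)$, the map $n\mapsto N$ is strictly increasing. Write $\lambda=l+j$ with $l\ge1$, so that $\lambda\le2lj$. These pairs then contribute at most
\[
C\sum_{j\ge1}je^{-j}\sum_{N\ge1}\frac1N\sum_{l\ge1:\ e^{-l}<q_N}le^{-l},
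\]
which is finite by \eqref{eq:elem}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}, convergent case]
Consider the blocks of integers
\[
I(\lambda,i)=\{n:e^{i/\lambda}\le n<e^{(i+1)/\lambda}\}.
\]
If $m\in I(\lambda,i-1)$, let $J_\lambda(m)=I(\lambda,i)$ be the next block. It is contained in $(m,me^{2/\lambda})$.

Let $m\ge m_0$, with $m_0$ large. Let $\lambda(m)$ be the least $\lambda\ge\lambda_0$ such that $(n,\lambda)$ is bad for every $n\in J_\lambda(m)$. The value $\lambda=\lfloor\log m\rfloor+2$ has this property, since $\log n<\lambda$ on $J_\lambda(m)$. So $\lambda(m)\le\log m+2$. Give $m$ the label $(\lambda,i)$, where $\lambda=\lambda(m)$ and $m\in I(\lambda,i-1)$. Let $\mathcal L$ be the set of labels used.

For such a label, the real interval defining $I(\lambda,i)$ has length at least $e^{i/\lambda}/\lambda\ge m/(\log m+2)\ge2$. It thus contains at least $e^{i/\lambda}/(2\lambda)$ integers, and $\sum_{n\in I(\lambda,i)}1/n\ge1/(4\lambda)$. Blocks with the same $\lambda$ are disjoint, so Lemma \ref{lem:bad} gives
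\begin{equation}\label{eq:labels}
\sum_{(\lambda,i)\in\mathcal L}e^{-\lambda}\le4\sum_{(n,\lambda)\text{ bad}}\frac{\lambda e^{-\lambda}}n<\infty .
\end{equation}

Let $G\subset I(\lambda,i-1)$ be the finite set of integers with a given label $(\lambda,i)\in\mathcal L$. We claim that
\[
\PP(Z_m<0\text{ for some }m\in G)\le Ce^{-\lambda}.
\]
For $\lambda=\lambda_0$ this holds with $C=e^{\lambda_0}$. For $\lambda>\lambda_0$, let $m^*=\max G$. By minimality of $\lambda(m^*)$, there is $n\in J_{\lambda-1}(m^*)$ such that $(n,\lambda-1)$ is good. Every $m\in G$ satisfies
\[
n>m\ge m^*e^{-1/\lambda}\ge ne^{-3/(\lambda-1)},
\]
so the claim follows from Lemma \ref{lem:max}.

The finite sets $G$ cover all $m\ge m_0$. By \eqref{eq:labels} and the Borel--Cantelli lemma, almost surely $Z_m<0$ for only finitely many $m$.
\end{proof}

\subsection{The divergent case}\label{sec:div}

Call a Borel function $f:E^n\to(0,\infty)$ \emph{regular} if $f(x)\le e\,f(x')$ whenever $x$ and $x'$ differ in one coordinate. Let $T_if=\frac12(f+\EE_if)$, where $\EE_i$ integrates the $i$th coordinate against $\mu$, and let $T=T_1\cdots T_n$.

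The next lemma is an elementary instance of the principle that hypercontractivity holds on general product spaces for functions that are insensitive to single coordinates. See \cite{KLLM,KLM} for much stronger results, and \cite{TY} for the use of bounded ratios in functional inequalities. We include a proof.

\begin{lem}\label{lem:hyper}
If $f$ is regular, then $\|Tf\|_2\le\|f\|_{3/2}$, the norms being taken under $\mu^{\otimes n}$.
\end{lem}

\begin{proof}
Let $n=1$ and normalize $\int f\,d\mu=1$, so that $f\le e$. With $v=\Var f$, we have $\|Tf\|_2^2=1+v/4$. Taylor's formula gives $y^{3/2}\ge1+\frac32(y-1)+\frac3{8\sqrt e}(y-1)^2$ on $(0,e]$. Hence
\[
\|f\|_{3/2}^2\ge\Big(1+\frac{3v}{8\sqrt e}\Big)^{4/3}\ge1+\frac v{2\sqrt e}\ge1+\frac v4 .
\]

For $n>1$, write $y=(x_1,\dots,x_{n-1})$ and $g=T_1\cdots T_{n-1}f$. Each function $g(y,\cdot)$ is regular. The case $n=1$, Minkowski's integral inequality and the induction hypothesis give, in this order,
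\[
\|Tf\|_2\le\big\|\|g\|_{L^{3/2}(x_n)}\big\|_{L^2(y)}\le\big\|\|g\|_{L^2(y)}\big\|_{L^{3/2}(x_n)}\le\|f\|_{3/2}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:BC}
Let $f_n:E^n\to(0,1]$ be symmetric and regular. Put $U_n=f_n(X_1,\dots,X_n)$, $r_n=\EE U_n$ and $w_n=\log(e/r_n)$. If $\sum_n\varphi(r_n)/n=\infty$, then $\sum_nw_nU_n/n=\infty$ almost surely.
\end{lem}

\begin{proof}
The Hoeffding decomposition reads $f_n(x)=\sum_{S\subset\{1,\dots,n\}}g_{n,\#S}(x_S)$. Here $g_{n,j}$ is symmetric and has mean zero in each of its $j$ variables, so terms with different sets $S$ are orthogonal. Put $a_{n,j}=\binom nj^{1/2}\|g_{n,j}\|_2$.

The operator $T$ multiplies the term indexed by $S$ by $2^{-\#S}$. Since $f_n\le1$, orthogonality and Lemma \ref{lem:hyper} give
\[
\sum_ja_{n,j}^2\le r_n,\qquad\sum_j4^{-j}a_{n,j}^2\le r_n^{4/3}.
\]
For $j\le w_n/10$ we have $4^j\le(e/r_n)^{1/6}$. Splitting the sum at $w_n/10$ gives
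\begin{equation}\label{eq:low}
\sum_{j=1}^n\frac{a_{n,j}^2}j\le e^{1/6}r_n^{7/6}+\frac{10\,r_n}{w_n}\le C\frac{r_n}{w_n}.
\end{equation}

Let $\rho_{mn}=\sqrt{\min(m,n)/\max(m,n)}$. For $j\le m\le n$ we have $\binom mj/\binom nj\le(m/n)^j$. Hence, for $m\le n$,
\[
\Cov(U_m,U_n)=\sum_{j=1}^m\binom mj\langle g_{m,j},g_{n,j}\rangle\le\sum_{j=1}^m\rho_{mn}^j\,a_{m,j}a_{n,j}.
\]
This is the computation behind the maximal correlation of partial sums \cite{DKS}, with the degrees kept apart. Comparison with integrals shows that, for $1\le j\le n$,
\[
\sum_{m\ge1}\frac{\rho_{mn}^j}m\le\frac2j+\frac1n+\frac2j\le\frac5j .
\]

Let $W_N=\sum_{n\le N}w_nU_n/n$. Using $2xy\le x^2+y^2$ and then \eqref{eq:low}, we get
\begin{align*}
\Var W_N&\le\sum_{j\ge1}\ \sum_{j\le m,n\le N}\frac{\rho_{mn}^j}{mn}\,(w_ma_{m,j})(w_na_{n,j})\\
&\le5\sum_{n\le N}\frac{w_n^2}n\sum_{j=1}^n\frac{a_{n,j}^2}j
\le C\sum_{n\le N}\frac{w_nr_n}n=C\,\EE W_N .
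\end{align*}
By hypothesis $\EE W_N\to\infty$, so $\PP(W_N<\frac12\EE W_N)\to0$ by Chebyshev's inequality. As $W_N$ is increasing, it tends to infinity almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}, divergent case]
The functions $f_n=\exp(-(z_n+2\log n)^+)$ are symmetric and regular. In the notation of Lemma \ref{lem:BC}, $w_n\le1+n+2\log n\le3n$. If $Z_n\ge0$, then $U_n\le n^{-2}$, and so $w_nU_n/n\le3n^{-2}$. Divergence of $\sum_nw_nU_n/n$ therefore forces $Z_n<0$ infinitely often. It remains to prove that $\sum_n\varphi(r_n)/n=\infty$.

The indices with $q_n<1/n$ make a finite contribution to $\sum_n\varphi(q_n)/n$. Let $n$ be large with $q_n\ge1/n$. Put $k=\lceil3\kappa^{-1}\log n\rceil$ and $N=n+k$. Then $k\ge k_0$, $N\le2n$ and $\kappa k\ge2\log N$. In particular $r_N\ge\PP(Z_N<-\kappa k)$.

If this probability were at most $q_n/4$, Lemma \ref{lem:shift} with $u=-\kappa k$ and $\lambda=\log(4/q_n)$ would give
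\[
q_n\le\frac{q_n}2\exp\big(k\sqrt{2\log(4n)/n}\big),
\]
which is false for large $n$. So $r_N\ge q_n/4$, and $\varphi(r_N)/N\ge\varphi(q_n)/(8n)$. Since $n\mapsto N$ is injective, $\sum_N\varphi(r_N)/N=\infty$.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Theorem \ref{thm:excess}]
McDiarmid's inequality for $nF_n(t_n)$ gives $q_n\le e^{-2\beta_n^2}$. Together with Proposition \ref{prop:alt}(a), this proves sufficiency in (a). Together with Theorem \ref{thm:test}, it proves (b).

If $F(t)>p$, then $\beta_n\ge(F(t)-p)\sqrt n$ and the remaining assertions are trivial. So we may assume that we are in the critical case. Let $n$ be large and $b=b_n=\lceil\beta_n\rceil+1$. Since $\EE Z_n=\beta_n\sqrt n$, McDiarmid's inequality gives $\PP(Z_n<b\sqrt n)\ge1/2$.

Put $k=\lceil b\sqrt n/\kappa\rceil$ and $N=n+k$. Then $k_0\le k\le2b\sqrt n/\kappa$ and $N\le Cn$. If $q_N\le e^{-\lambda}$ with $\lambda>0$, then Lemma \ref{lem:shift} and the inequality $k\sqrt{2\lambda/n}\le\lambda/2+k^2/n$ give
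\[
\tfrac12\le2\exp\big(-\lambda/2+4b^2/\kappa^2\big),
\]
and so $\lambda\le11b^2/\kappa^2$. Therefore
\[
q_N\ge\exp(-11b_n^2/\kappa^2).
\]
If $\beta_n$ is bounded along a subsequence, it follows that $q_n\not\to0$. This completes (a).

For each fixed value of $b$, the map $n\mapsto N$ is injective. Hence, for some $n_0$,
\[
\sum_{n\ge n_0}\frac1n\exp(-12b_n^2/\kappa^2)\le C\sum_{b\ge1}e^{-b^2}\sum_N\frac{q_N}N .
\]
As $b_n^2\le2\beta_n^2+8$ and $q\le\varphi(q)$, part (c) follows from Theorem \ref{thm:test}, with the constant $24/\kappa^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The sequence $t_n=\tau^{\alpha-\eps_n}$ is eventually nonincreasing. We may assume that it is eventually finite, and modify its first terms. For large $n$, the class $\F_{t_n}$ contains a set of mass at least $p+\eps_n$. By the Berry--Esseen theorem,
\[
q_n\le\PP\big(\mathrm{Bin}(n,p+\eps_n)<np\big)=\Phi\big(-\sqrt{2\log_2n+c\log_3n}\big)+O(n^{-1/3}).
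\]
The right side is of order $(\log n)^{-1}(\log_2n)^{-(c+1)/2}$, so the series of Theorem \ref{thm:test} converges for $c>3$. For Lebesgue measure on $[0,1]$ and the sets $[0,s]$ with size $s$, the inequality is an equality, and the series diverges for $c=3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
The first case of Section \ref{sec:red}, for rational $t<\tau^\alpha$, gives $\liminf_n\tau_n^\alpha\ge\tau^\alpha$. Fix $B\in\Sa$. Almost surely $\mu_n(B)\ge p$ infinitely often, by the law of the iterated logarithm if $\mu(B)=p$ and by the strong law otherwise. So the lower limit equals $\tau^\alpha$.

The function $\Sigma$ is nonincreasing, and it is finite for $t>\tau^{\alpha-}$ because $F(t)>p$ there. Theorem \ref{thm:test} for constant rational sequences gives the upper limit. Part (a) follows, its last sentence by Proposition \ref{prop:alt}(a).

In view of the lower limit, convergence in probability means that $\PP(\tau_n^\alpha>t)\to0$ for all $t>\tau^\alpha$. The sufficient conditions in (b) and (c) thus follow from Theorem \ref{thm:excess}(a) and (b).

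For the other assertions, suppose that $\Sa$ is not balanced. If $F(\tau^\alpha)>p$, then $\beta_n(t)$ is of order $\sqrt n$ for all $t\ge\tau^\alpha$, and there is nothing to prove. Otherwise Proposition \ref{prop:alt}(b) gives $\theta>\tau^\alpha$ such that $\A_t$ is not balanced for any $t\le\theta$. Apply Theorem \ref{thm:excess}(a) and (c) for $t\in(\tau^\alpha,\theta]$. Larger values of $t$ are covered by the monotonicity of $\beta_n(\cdot)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:geom}]
By Proposition \ref{prop:alt}(a), Theorem \ref{thm:excess}(c) and Theorem \ref{thm:cons}, it is enough to show that $\sup_n\beta_n(t)<\infty$ for $t\in[\tau^\alpha,\tau^{\alpha-})$. For such $t$ we have $F(t)=p$.

In case (i), $\beta_n(t)$ is at most the outer expectation of $\sqrt n\sup_{B\in\F_t}|\mu_n(B)-\mu(B)|$. This is bounded in $n$ for a Donsker class \cite[Section 2.3]{VW}.

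In case (ii), partition the support $Q$ of $\mu$ into finitely many Borel cells of diameter at most $1/j$. Let $\Gamma_j(B)$ be the union of the cells that meet $B$. We claim that, for some $j$, all $B\in\F_t$ satisfy $\mu(\Gamma_j(B))\le p$.

If not, choose $B_j\in\F_t$ with $\mu(\Gamma_j(B_j))>p$, and pass to a subsequence with $B_j\to B\in\F_t$. Take $\delta>0$ with $\tau(B^{[\delta]})<\tau^{\alpha-}$, so that $\mu(B^{[\delta]})\le p$. Every accumulation point of a sequence $x_j\in B_j\cap Q$ lies in $B$. As $Q$ is compact, $B_j\cap Q\subset B^{[\delta/2]}$ for large $j$. Hence $\Gamma_j(B_j)\subset B^{[\delta]}$ for large $j$, a contradiction.

For this $j$, almost surely $F_n(t)-p\le\sum_P|\mu_n(P)-\mu(P)|$, the sum being over the cells. So $\beta_n(t)$ is at most the number of cells.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:min}]
By Theorem \ref{thm:cons}, we may work on the event where $\tau_n^\alpha\to\tau^\alpha$ and $\mu_n\to\mu$ weakly. Let $B_n\in\Sa_n$ be arbitrary. By Proposition \ref{prop:compact}, each subsequence has a further subsequence converging to a set $B$ with $\tau(B)\le\tau^\alpha$ and $\mu(B)\ge p$. Then $B\in\Sa$, and the convergence holds for $d_\F$. This proves the first assertion.

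The same argument with $\mu$ in place of $\mu_n$ shows that $\Sa$ is compact for $d_\F$. If the minimizers converge as stated, each subsequence of $B_n\in\Sa_n$ therefore has a further subsequence converging for $d_\F$ to a member of $\Sa$. Upper semicontinuity of $\tau$ gives $\limsup_n\tau_n^\alpha\le\tau^\alpha$, and Theorem \ref{thm:cons} concludes.
\end{proof}

\section{Conclusion}

For i.i.d.\ samples, stability and lower semicontinuity suffice to determine all nonincreasing upper functions of the empirical minimal size, and with them the exact conditions for consistency. At a jump, consistency has two possible causes: the minimizers are balanced, or the class is rich enough for the excess to diverge.

The bounds \eqref{eq:LG} were proved in \cite{LG} for more general sequences of measures. Proposition \ref{prop:alt}(a) does not use independence, but the test does, and we do not extend it to dependent data. We also leave open the exact rate at which $\tau_n^\alpha$ can approach $\tau^\alpha$ from below.

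\end{document}
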